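# Multinomial Logit Contextual Bandits: The Price of Keeping Old Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DBL-MNL of Oh and Iyengar (2021) runs in episodes of doubling length and fits a multinomial logit (MNL) model to the last episode only. Discarding the other episodes looks like a convenience for the proof. We ask what happens if they stay in the likelihood, discounted by a factor $\lambda\in[0,1]$ per episode. Suppose each round brings $N$ i.i.d. items with $d$-dimensional features, with $N$ up to about $\sqrt d$. Over a class of feature distributions that contains all centered log-concave laws, we prove that the worst-case regret over a long horizon $T$ is $\tilde\Theta((1+\lambda N)\sqrt{dT})$. Full forgetting is therefore minimax optimal, a weight of about $1/N$ is the most that old data can safely receive, and keeping everything can cost $\tilde\Omega(d\sqrt T)$. The upper bound rests on a sharp confidence bound for a maximum likelihood estimator that reuses the responses that determined its design.

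## 1 Introduction

A platform that recommends assortments collects its own training data. Each fitted model decides what users see next, and hence what the next model is fitted on. Standard dimension-free confidence bounds do not apply to such data. Algorithms with $\tilde O(\sqrt{dT})$ regret usually restore independence by splitting the samples (Auer 2002; Li, Lu, and Zhou 2017).

DBL-MNL (Oh and Iyengar 2021) does this in a particularly simple way. It freezes its estimate for an episode, refits on that episode alone, and resets. At every refit it throws away half of its observations. Anyone implementing it will be tempted to keep them, perhaps with a reduced weight, since the model is well specified and nothing changes over time.

How much of the old data can DBL-MNL afford to keep? We answer this question up to logarithmic factors.

| Weight on old episodes | Confidence radius | Worst-case regret |
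|---|---|---|
| $\lambda=0$ (reset) | $\tilde O(1)$ | $\tilde\Theta(\sqrt{dT})$ |
| $0<\lambda<1$ | $\tilde O(1+\lambda\sqrt d)$ | $\tilde\Theta((1+\lambda N)\sqrt{dT})$ |
| $\lambda=1$ (no reset) | $\tilde O(\sqrt d)$ | $\tilde\Theta(N\sqrt{dT})$ |

*Table 1: Bounds in the regime (1) below. The radii at $\lambda=0$ and $\lambda=1$ have the known fixed-design and self-normalized orders.*

Our contributions are the following.

- We prove that the weighted maximum likelihood estimator (MLE) has confidence radius $\tilde O(1+\lambda\sqrt d)$ (Theorem 1). Treating the design as arbitrarily adaptive gives only $\tilde O(1+\sqrt{\lambda d})$.
- We bound the regret by $\tilde O((1+\lambda N)\sqrt{dT})$, with or without an exploration bonus, and without a symmetry assumption (Theorem 2).
- We prove a matching lower bound for every $\lambda$ (Theorem 3). With $N$ near $\sqrt d$, removing the reset and changing nothing else multiplies the worst-case regret by $\tilde\Omega(\sqrt d)$.

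## 2 Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_V^2=x^\top Vx$. The standard normal distribution function is $\Phi$. The letters $C,c$ denote positive absolute constants, and $\Lambda=\log T$ with $T\ge3$.

### 2.2 MNL Contextual Bandits

In round $t$ the agent sees feature vectors $x_{t1},\dots,x_{tN}\in\mathbb R^d$, which we call the *pool*. They are drawn from an unknown distribution $p_x$, independently across items and rounds. The agent offers a set $S_t$ of at most $K<N$ items. The user picks $i\in S_t$ with probability
$$p_t(i\mid S_t,\theta^*)=\frac{\exp(x_{ti}^\top\theta^*)}{1+\sum_{j\in S_t}\exp(x_{tj}^\top\theta^*)},$$
and picks the outside option $0$ otherwise. Let $y_{ti}$ indicate that $i$ was picked.

As in the original analysis of DBL-MNL, revenues are uniform. Thus $R_t(S)=1-p_t(0\mid S,\theta^*)$, and the regret is
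$$\mathcal R_T=\mathbb E\sum_{t\le T}\Big(\max_{|S|\le K}R_t(S)-R_t(S_t)\Big).$$

### 2.3 Weighted MLE

Episode $k\ge1$ is a block $\mathcal T_k$ of $n_k=2^{k-1}$ consecutive rounds. Let $\ell_k$ be its negative log-likelihood. With the convention $0^0=1$, define
$$\hat\theta_k=\arg\min_\theta\sum_{j\le k}\lambda^{k-j}\ell_j(\theta),\qquad V_k=\sum_{j\le k}\lambda^{k-j}\sum_{t\in\mathcal T_j}\sum_{i\in S_t}x_{ti}x_{ti}^\top .$$

## 3 Algorithm and Main Results

### 3.1 Algorithm: DBL-MNL($\lambda$)

> **Algorithm 1.** Input: a weight $\lambda\in[0,1]$ and deterministic radii $\alpha_k\ge0$.
> 1. In episode 1, offer $K$ random items.
> 2. After episode $k$, compute $\hat\theta_k$ and $V_k$.
> 3. In each round of episode $k+1$, offer the $K$ items with the largest *index* $x^\top\hat\theta_k+\alpha_k\|x\|_{V_k^{-1}}$. If $\hat\theta_k$ or $V_k^{-1}$ does not exist, offer $K$ random items.

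For $\lambda=0$ this is DBL-MNL without its initialization and forced sampling. Those steps secure a large minimum eigenvalue, which here comes from Lemma 1. The algorithm is invariant under invertible linear changes of the features, so the next assumption need only hold in some coordinates. We work in those coordinates.

**Assumption 1 (Regularity).** For some $L\ge1$, a vector $x\sim p_x$ satisfies:

1. for every $r\le d$, each $r$-dimensional orthogonal projection of $x$ has density at most $L^r$;
2. $\mathbb P(|v^\top x|>Ls)\le2e^{-s}$ for all unit vectors $v$ and all $s>0$.

Every centered log-concave density satisfies this with an absolute $L$. Indeed, in isotropic position its marginals are isotropic and log-concave, and such densities on $\mathbb R^r$ are at most $C^r$ by the slicing theorem (Klartag and Lehec 2025). Sub-exponential features perturbed by independent Gaussian noise also qualify.

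**Assumption 2.** Almost surely, $p_t(i\mid S,\theta^*)\,p_t(0\mid S,\theta^*)\ge\kappa>0$ whenever $i\in S$ and $|S|=K$.

This implies $K\le1/\kappa$. Put $\Pi=L\Lambda/\kappa$. For a sufficiently large absolute constant $c_0$, we study the regime
$$\Pi^{c_0}N\le\sqrt d,\qquad T\ge d^{c_0},\qquad 0\le\alpha_k\le\Lambda/\kappa. \tag{1}$$
The last condition admits both the radius of Oh and Iyengar and the greedy choice $\alpha_k=0$. We consider only episodes with $n_k\le T$.

We write $a\lesssim b$ for $a\le\Pi^Cb$, where $C$ does not depend on $c_0$. In proofs, $\tilde O(b)$ is a quantity of norm $\lesssim b$.

### 3.2 Confidence Bound for the Weighted MLE

**Theorem 1 (Confidence bound under reuse).** *Assume Assumptions 1–2 and (1). Fix $x\in\mathbb R^d$ and an episode with $n_k\ge\sqrt T$. With probability at least $1-T^{-1/100}$,*
$$|x^\top(\hat\theta_k-\theta^*)|\lesssim(1+\lambda\sqrt d)\,\|x\|_{V_k^{-1}},\qquad \|\hat\theta_k-\theta^*\|\lesssim(1+\lambda N)\sqrt{d/n_k}.$$

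**Discussion of Theorem 1.** The dimension-free radius of Oh and Iyengar (2021, Theorem 2) requires responses that are independent given the design. This fails for $\lambda>0$. Theorem 1 shows that, up to powers of $\Pi$, the conclusion survives for $\lambda\le d^{-1/2}$ and then degrades linearly.

### 3.3 Regret Bounds for DBL-MNL($\lambda$)

**Theorem 2 (Upper bound).** *Under Assumptions 1–2 and (1), $\mathcal R_T\lesssim(1+\lambda N)\sqrt{dT}$.*

**Theorem 3 (Lower bound).** *Let $K=1$, $L=\Lambda^5$ and $\kappa=1/5$, and assume (1).*

*(a) Every algorithm has $\mathcal R_T\gtrsim\sqrt{dT}$ on some instance satisfying Assumptions 1–2.*

*(b) If $\lambda N\ge\Pi^{c_0}$, there is an instance satisfying Assumptions 1–2 on which DBL-MNL($\lambda$) has $\mathcal R_T\gtrsim\lambda N\sqrt{dT}$. On this instance, with probability at least $1-T^{-1/100}$, the first basis vector $e_1$ satisfies*
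$$e_1^\top(\theta^*-\hat\theta_k)\gtrsim\lambda\sqrt d\,\|e_1\|_{V_k^{-1}}\qquad\text{whenever } n_k>T^{3/4}.$$

**Discussion of Theorems 2 and 3.** For $K=1$, these theorems determine the worst-case regret for every $\lambda\in[0,1]$, up to powers of $\log T$. Part (b) also shows that Theorem 1 is sharp.

The loss comes from pooling the samples in one likelihood. Suppose instead that we fit each episode separately and average the estimates from episodes with $n_j\ge\sqrt T$, with weights proportional to $n_j$. The case $\lambda=0$ of Theorem 1 uses only that each episode follows a rule fixed at its start. So the average has error $\lesssim\sqrt{d/n_k}$, and the regret remains $\lesssim\sqrt{dT}$.

The results have limits. We have not optimized the logarithms or the burn-in, and we make no claim about small problem sizes. The distribution in part (b) is a mixture of three log-concave laws. We do not determine the price of reuse for a single log-concave law, or for $N>\sqrt d$.

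### 3.4 Proof Outline

Choosing one of $N$ regular items can shrink an eigenvalue of the Gram matrix to about $N^{-2}$, but it can shrink only a few eigenvalues substantially. Fresh noise is spread over all $d$ directions, so it barely feels these weak directions.

Old noise is different, because it helped to choose them. For the upper bound, we split the old noise into polylogarithmically many independent pieces. The remaining pieces give the best item a margin that any single piece is too small to overturn. Hence the new Gram matrix dominates a matrix that is independent of that piece.

For the lower bound, we make the algorithm prefer *decoys*: mediocre items whose irrelevant features attract overestimation. The new episode shows that the selected decoys are worse than predicted. The retained old data still support the spurious coefficients, so the pooled fit explains the discrepancy by lowering the one coefficient that matters. That keeps the good items from being offered.

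## Appendix A. Related Work

The fixed-design bounds of Li, Lu, and Zhou (2017) and Oh and Iyengar (2021) were sharpened by Jun et al. (2021) and by Han, Blanchet, and Zhou (2025). Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ regret for logistic bandits without diversity assumptions. That rate is therefore not new, and we do not improve its dependence on $\kappa$. Our subject is what happens when the independence behind such bounds is partly given up.

Under arbitrary adaptive designs, the error in one coordinate can be inflated by $\sqrt d$ (Khamaru et al. 2021; Lattimore 2023). Lin et al. (2023) interpolate according to the number of adaptively chosen coordinates. These are the closest statistical results, and our lower bound borrows their idea of correlating one covariate with the noise accumulated in the others. In our setting no adversary selects the design. The items are i.i.d., the algorithm produces the correlation itself, and we determine its cost in regret at every level of reuse. The sign of the bias agrees with that found by Nie et al. (2018) for sample means.

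Kannan et al. (2018), Han et al. (2020), and Kim and Oh (2024) show that random features can replace exploration. Xu (2026) and Ben Yahmed et al. (2026) exhibit failures of LinUCB for particular choices of radius. Discounting is normally used to follow a changing parameter (Russac, Vernade, and Cappé 2019), whereas ours is constant.

Lemma 2 below is an elementary relative of the anti-concentration bounds of Chernozhukov, Chetverikov, and Kato (2015). Lemma 4 adapts the idea of leave-one-out stability (Bousquet and Elisseeff 2002).

## Appendix B. Proofs of Theorems 1 and 2

**Conventions.** The constant $c_0$ is chosen last. By (1), increasing it forces $d$ and $T$ to be large.

- We write $a\ll b$ for $a\lesssim\Pi^{-c_0}b$. For example, $N\ll\sqrt d$.
- A quantity is *negligible* if its norm is at most $d^CT^{-1/64}$. We write $\doteq$ for equality up to a negligible term.
- An event holds *with high probability* (w.h.p.) if its complement has negligible probability. This survives union bounds over $d^C$ events, and in particular over all episodes.

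Each episode $j$ applies a rule, fixed at its start, to i.i.d. pools. Given the past, let $\Gamma_j$ be the expectation of $\sum_{i\in S_t}x_{ti}x_{ti}^\top$ in one of its rounds. Let $F_j$ be the covariance of the score $\sum_{i\in S_t}(y_{ti}-p_t(i\mid S_t,\theta^*))x_{ti}$. This is also the expected Hessian of the one-round loss at $\theta^*$.

That Hessian is $\sum_ip_ix_ix_i^\top-(\sum_ip_ix_i)(\sum_ip_ix_i)^\top$, which dominates $p_0\sum_ip_ix_ix_i^\top$ by Cauchy–Schwarz. Hence $\kappa\Gamma_j\preceq F_j\preceq\Gamma_j$. Set
$$\omega=\lambda/2,\qquad W_k=\sum_{j\le k}\omega^{k-j}\Gamma_j,\qquad H_k=\sum_{j\le k}\omega^{k-j}F_j .$$
Both matrices are determined at the start of episode $k$.

The tail assumption gives $\mathbb E\max_i(v^\top x_i)^2\lesssim\|v\|^2$. Therefore $\|\Gamma_j\|,\|W_k\|,\|H_k\|\lesssim1$. By truncation it also gives, for any item $i$ selected from the pool and any event $\mathcal E$,
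$$\|\mathbb E[x_ix_i^\top\mathbf 1_{\mathcal E}]\|\lesssim\mathbb P(\mathcal E)+T^{-1}. \tag{2}$$

We use four lemmas, proved in Appendix C.

**Lemma 1 (Few weak directions).** *Let $i$ be any item selected from the pool, let $\mathbb P(\mathcal E)\ge1/2$, and put $G=\mathbb E[x_ix_i^\top\mathbf 1_{\mathcal E}]$. The $r$-th smallest eigenvalue of $G$ is at least $(4N)^{-2/r}/(100L^2)$. Consequently $\|G^{-1}\|\lesssim N^2$, $\operatorname{tr}G^{-1}\lesssim d$, and at least $3d/4$ eigenvalues of $G$ are $\gtrsim1$. These three consequences also hold for $\Gamma_k,F_k,W_k,H_k$.*

The *gap* of a list of numbers is its largest entry minus its second largest.

**Lemma 2 (Margin).** *Consider at most $N$ jointly Gaussian variables with arbitrary means. Suppose each has conditional standard deviation at least $\sigma$ given the others. Then $\mathbb P(\mathrm{gap}\le\delta)\le4\sqrt\Lambda\,\delta/\sigma+T^{-1}$.*

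Call episode $k$ *late* if $n_k\ge T^{1/4}$.

**Lemma 3 (Gaussian reduction).** *With probability $1-O(T^{-1})$, for every late $k$ the MLE exists, $\sqrt{n_k}\|\hat\theta_k-\theta^*\|\le d^C$, and $V_k/n_k\doteq W_k$. On an enlarged probability space there are vectors $\zeta_j$, with law $\mathcal N(0,F_j)$ given everything before episode $j$, such that w.h.p., for every late $k$,*
$$\sqrt{n_k}(\hat\theta_k-\theta^*)\doteq H_k^{-1}z_k,\qquad z_k=\sum_{j\le k}(\lambda/\sqrt2)^{k-j}\zeta_j .$$

The last lemma is the main step. Since $\Gamma_{k+1}$ depends on $\zeta_k$, Lemma 1 alone would give the bound $N\sqrt d$.

**Lemma 4 (Reused noise).** *For every late $k$, w.h.p. $\|\zeta_k\|_{\Gamma_{k+1}^{-1}}\lesssim\sqrt d$.*

**Proof of Theorem 1.** We first show that w.h.p.
$$\|z_k-\zeta_k\|_{H_k^{-1}}\lesssim\lambda\sqrt d. \tag{3}$$
This is trivial for $\lambda=0$. Otherwise, the term $j=k-1$ is bounded by Lemma 4 and $H_k\succeq\kappa\Gamma_k$. For $j\le k-2$, the inequality $H_k\succeq\omega^{k-j}F_j$ gives
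$$(\lambda/\sqrt2)^{k-j}\|\zeta_j\|_{H_k^{-1}}\le\lambda^{(k-j)/2}\|\zeta_j\|_{F_j^{-1}}\lesssim\lambda\sqrt d .$$
There are $O(\Lambda)$ terms, so (3) follows.

Given the past, $H_k^{-1}\zeta_k$ is a centered Gaussian with covariance at most $H_k^{-1}$. So w.h.p. $|x^\top H_k^{-1}\zeta_k|\lesssim\|x\|_{H_k^{-1}}$ and $\|H_k^{-1}\zeta_k\|^2\lesssim\operatorname{tr}H_k^{-1}\lesssim d$.

The first claim now follows from (3), Lemma 3 and $H_k\succeq\kappa W_k$. The second follows from (3), Lemma 3 and $\|H_k^{-1/2}\|\lesssim N$. ∎

**Proof of Theorem 2.** Revenue is $1$-Lipschitz in the sup norm of the utilities. The offered set is optimal when the indices are used as utilities. Hence a round of episode $k+1$ has conditional expected regret at most
$$2\,\mathbb E\max_i\Big(|x_i^\top(\hat\theta_k-\theta^*)|+\alpha_k\|x_i\|_{V_k^{-1}}\Big)\lesssim\|\hat\theta_k-\theta^*\|+\sqrt{\operatorname{tr}V_k^{-1}}.$$
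For $n_k\ge\sqrt T$, this is w.h.p. $\lesssim(1+\lambda N)\sqrt{d/n_k}$. Summing over the episodes gives the stated bound.

The remaining contributions are small. The earlier episodes contain $O(\sqrt T)$ rounds. Failure of the first event in Lemma 3 costs $O(1)$. On that event the display is at most $d^C/\sqrt{n_k}$, so the other failures, which have negligible probability, cost $O(\sqrt T)$. ∎

## Appendix C. Proofs of Lemmas for Theorems 1 and 2

### C.1 Proof of Lemma 1

A ball of radius $\rho\sqrt r$ in $\mathbb R^r$ has volume at most $(5\rho)^r$. So every rank-$r$ orthogonal projection $P$ satisfies
$$\mathbb P(\|Px\|\le\rho\sqrt r)\le(5L\rho)^r. \tag{4}$$
Let $P$ project onto the bottom $r$ eigenvectors of $G$, and take $\rho=(4N)^{-1/r}/(5L)$. With probability at least $1/4$, the event $\mathcal E$ holds and all $N$ items have $\|Px\|>\rho\sqrt r$. Hence $\operatorname{tr}(PG)\ge r\rho^2/4$, which proves the eigenvalue bound.

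The consequences follow because $(4N)^{2/r}\le e^2$ for $r\ge\log(4N)$, and $N^2\le d$. Each of the four other matrices dominates $\kappa G$ for a suitable $G$. ∎

### C.2 Proof of Lemma 2

Let $g$ be standard normal. If $s\le3\sqrt\Lambda$, the Gaussian hazard bound gives
$$\mathbb P(s<g\le s+\epsilon)\le\epsilon\,(1+\max(s,0))\,\mathbb P(g>s)\le4\sqrt\Lambda\,\epsilon\,\mathbb P(g>s).$$
If $s>3\sqrt\Lambda$, the left side is at most $T^{-4}$.

Condition on all variables but the $i$-th, and apply this with $\epsilon\le\delta/\sigma$. The probability that $i$ wins by at most $\delta$ is then at most $4\sqrt\Lambda(\delta/\sigma)\mathbb P(i\text{ wins})+T^{-4}$. Sum over $i$. ∎

### C.3 Proof of Lemma 3

With probability $1-T^{-10}$, all coordinates of all features are at most $CL\Lambda$ in absolute value. Truncate at this level and apply Hoeffding's inequality entrywise within each episode. With probability $1-O(T^{-1})$, the Gram matrix, Hessian and score of every episode $j$ are within $d^C\sqrt{n_j}$ of $n_j\Gamma_j$, $n_jF_j$ and $0$, respectively.

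Now divide the weighted loss by $n_k$. At $\theta^*$ it has gradient $O(d^Cn_k^{-1/2})$ and Hessian $H_k+O(d^Cn_k^{-1/2})$. Its third derivatives are everywhere at most $d^C$, and $H_k\succeq d^{-C}I$ by Lemma 1. For late $k$, convexity and Taylor's theorem show that the minimizer exists within distance $d^Cn_k^{-1/2}$ of $\theta^*$. They also give the claimed expansion with $\hat\zeta_j$ in place of $\zeta_j$, where $\hat\zeta_j$ is the score of episode $j$ divided by $\sqrt{n_j}$.

We replace $\hat\zeta_j$ using Yurinskii's coupling (Pollard 2002, Chapter 10). It states the following for a sum of independent centered vectors in $\mathbb R^d$ whose third absolute moments add up to $\beta$. For each $\epsilon>0$, the sum can be coupled within distance $3\epsilon$ of a centered Gaussian with the same covariance, except with probability $Cb(1+|\log b|/d)$, where $b=\beta d\epsilon^{-3}$.

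Given the past, $\hat\zeta_j$ is such a sum with $\beta\le d^Cn_j^{-1/2}$. If $n_j\ge T^{1/8}$, take $\epsilon=n_j^{-1/8}$. Both the error and the failure probability are then negligible. If $n_j<T^{1/8}$, any coupling works, because the coefficient of $\zeta_j$ in $z_k$ is at most $T^{-1/16}$. Construct these couplings one episode at a time. ∎

### C.4 Proof of Lemma 4

Condition on everything before episode $k$. Write $\zeta_k=F_k^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$, and put $B=F_k^{1/2}H_k^{-1}$. By Lemma 3, w.h.p. the index of episode $k+1$, multiplied by $\sqrt{n_k}$, equals
$$f(x)+\xi^\top Bx$$
up to a negligible multiple of $\|x\|$. Here
$$f(x)=\sqrt{n_k}\,x^\top\theta^*+x^\top H_k^{-1}(z_k-\zeta_k)+\alpha_k\|x\|_{W_k^{-1}}$$
is fixed by the conditioning. For a pool and a vector $y$, let $\mathrm{gap}(y)$ be the gap of the numbers $f(x_i)+y^\top Bx_i$.

**The noise separates the items.** Since $B^\top B\preceq H_k^{-1}$, we have $\|B\|\lesssim N$ and $\operatorname{tr}B^\top B\lesssim d$. Apply the tail assumption along the right singular vectors of $B$. This gives a number $D\lesssim\sqrt d$ with $\mathbb P(\max_i\|Bx_i\|>D)\le1/4$.

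Since $\|H_k\|\lesssim1$, Lemma 1 shows that at least $3d/4$ singular values of $B$ are $\gtrsim1$. Let $Q_i$ project onto the orthogonal complement of $\{Bx_l:l\ne i\}$. For a given pool, the conditional standard deviation of $\xi^\top Bx_i$ given the other $N-1$ such variables is $\|Q_iBx_i\|$.

The matrix $Q_iB$ is independent of $x_i$ and differs from $B$ by rank less than $N$. So at least $d/2$ of its singular values are $\gtrsim1$. Apply (4) with $\rho=1/(10L)$ to the corresponding right singular subspace. We obtain a number $\sigma\gtrsim\sqrt d$ such that $\min_i\|Q_iBx_i\|\ge\sigma$ with probability at least $1-N2^{-d/2}\ge0.99$.

**Splitting the noise.** Set
$$\delta=\frac{\sigma}{400\sqrt\Lambda},\qquad m=2+\lceil900\Lambda D^2/\delta^2\rceil\lesssim1 .$$
Write $\xi=\xi_1+\dots+\xi_m$ with independent $\xi_l\sim\mathcal N(0,I/m)$. Fix $l$ and put $\xi'=\xi-\xi_l$. Its covariance is at least $I/2$. By Lemma 2, $\mathrm{gap}(\xi')>2\delta$ with probability at least $0.9$ over the pool and $\xi'$.

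Let $\chi$ be $0$ on $[0,\delta]$, $1$ on $[2\delta,\infty)$, and linear in between. Put $M(y)=\mathbb E_{\rm pool}\,\chi(\mathrm{gap}(y))$. Then $\mathbb EM(\xi')\ge0.9$, and
$$|M(y)-M(y')|\le\frac2\delta\,\mathbb E\max_i|(y-y')^\top Bx_i|\lesssim\frac N{\sqrt d}\|y-y'\|\ll\|y-y'\|.$$
By Gaussian concentration, w.h.p. $M(\xi')\ge3/4$. The set of pools
$$\mathcal E_l=\{\mathrm{gap}(\xi')\ge\delta,\ \max\nolimits_i\|Bx_i\|\le D\}$$
then has probability at least $1/2$.

Let $i'$ be the winner under $\xi'$, and put $G_l=\mathbb E_{\rm pool}[x_{i'}x_{i'}^\top\mathbf 1_{\mathcal E_l}]$. Lemma 1 applies to $G_l$, and $G_l$ is independent of $\xi_l$.

**Restoring one piece.** Fix a pool in $\mathcal E_l$. By the choice of $m$, the event $\max_i|\xi_l^\top Bx_i|>\delta/3$ has probability at most $2NT^{-50}$ over $\xi_l$. By Fubini's theorem and Markov's inequality, w.h.p. it occurs only for a negligible set of pools.

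On the other pools in $\mathcal E_l$, apart from a negligible set with $\max_i\|x_i\|>d$, item $i'$ has the largest actual index and is offered. By (2) and $\|G_l^{-1}\|\lesssim N^2$, we conclude that $\Gamma_{k+1}\succeq G_l/2$. Independence now gives, w.h.p.,
$$\|F_k^{1/2}\xi_l\|^2_{\Gamma_{k+1}^{-1}}\le2\|F_k^{1/2}\xi_l\|^2_{G_l^{-1}}\lesssim\operatorname{tr}(F_kG_l^{-1})\lesssim d .$$
The triangle inequality over the $m\lesssim1$ pieces finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Here $o(1)$ tends to zero as $T\to\infty$, uniformly in the other parameters. In both constructions all true utilities are negligible, so Assumption 2 holds with $\kappa=1/5$.

### D.1 Part (a)

This is a standard Bayesian argument. Let $p_x$ be uniform on $[-1,1]^d$, which is regular. Draw $\theta^*$ uniformly from $\{\pm\delta\}^d$, where $\delta=1/(\Lambda\sqrt T)$.

Two parameters differing in one coordinate give histories with Kullback–Leibler divergence at most $T\delta^2/2$. By Pinsker's inequality, the posterior mean $\bar\theta_t$ satisfies $\mathbb E\|\bar\theta_t\|^2\le d\delta^4T$. The offered item therefore has expected utility at most
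$$\mathbb E\max_ix_{ti}^\top\bar\theta_t\le\sqrt{2\log N}\;\mathbb E\|\bar\theta_t\|=o(\delta\sqrt d).$$
The best item has expected utility at least $\frac12\mathbb E|(x_{t1}-x_{t2})^\top\theta^*|\ge c\delta\sqrt d$.

An item of utility $s$ earns $\frac12+\frac s4+O(|s|^3)$, and here $|s|\le d\delta$. Hence $\mathcal R_T\ge cT\delta\sqrt d$ on average over $\theta^*$. ∎

### D.2 The Instance for Part (b)

Put $w=1/N$, so that $d^{-1/2}\ll w\ll\lambda$. An item is $x=(a,\sigma g)$, where $g\sim\mathcal N(0,I_{d-1})$ is independent of $(a,\sigma)$. There are three types.

| Type | Probability | $a$ is uniform on | $\sigma$ |
|---|---|---|---|
| loud | $1/(N\Lambda)$ | $[0,\ w/\Lambda^2]$ | $\Lambda^2$ |
| decoy | $\Lambda^2/N$ | $[w,\ w+w/\Lambda^2]$ | $1$ |
| good | the rest | $[1,2]$ | $1/\Lambda$ |

The loud items keep the Gram matrix well conditioned in the last $d-1$ coordinates. Let
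$$\theta^*=(\Delta,0),\qquad\Delta=\Pi^{-c_1}\lambda N\sqrt{d/T},$$
where $c_1$ is a large absolute constant. No implied constant in Steps 1–3 depends on $c_1$.

To check regularity, note that any $r$-dimensional subspace has an orthonormal basis with $r-1$ vectors orthogonal to $e_1$. Given the type, the coordinates of $x$ in this basis are independent. The first $r-1$ have densities at most $\Lambda$. The last has density at most $\sqrt2\max(\Lambda,1/\ell)$, where $\ell$ is the length of the interval for $a$. Averaging over the types bounds the joint density by $C\Lambda^{r+3}\le L^r$. The tail condition is immediate.

We work on the events of Lemma 3 and on the high-probability Gaussian events used below. For late $k$, write
$$W_k=\begin{pmatrix}A&v^\top\\v&U\end{pmatrix},\qquad J=U-\frac{vv^\top}A,\qquad\sqrt{n_k}(\hat\theta_k-\theta^*)=(e,\psi),\qquad4z_k=(z^a,z^g).$$
We add the subscript $k$ when needed. Since $F_j\doteq\Gamma_j/4$, Lemma 3 gives
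$$Ae+v^\top\psi\doteq z^a,\qquad ve+U\psi\doteq z^g. \tag{5}$$

Let $p_j$ be the probability that the rule of episode $j$ offers a good item, and put $P_k=\sum_{j\le k}\omega^{k-j}p_j$. Split $v=v'+v''$, where $v''$ is the contribution of good items.

### D.3 Step 1: Bounds Valid after Every Late Episode

A loud item is present with probability at most $1/\Lambda$. Hence
$$\max(P_k,w^2/2)\le A\le4P_k+8w^2 .$$
For any fixed unit vector $u$, we have $\max_i|u^\top g_i|\le C\sqrt\Lambda$ outside an event of probability $T^{-10}$. Items that are not good have $a\sigma\le2w$. Therefore
$$\|v'\|\le Cw\sqrt\Lambda,\qquad\|v''\|\le CP_k/\sqrt\Lambda+T^{-1}.$$
It follows that
$$\|v''\|/A=o(1),\qquad\|v\|^2/A\le C\Lambda,\qquad w\|v\|/A\le C\sqrt\Lambda. \tag{6}$$

The first coordinate of $\zeta_j$ has conditional variance at most $(\Gamma_j)_{11}$. Since $\lambda/\sqrt2\le\sqrt\omega$, this gives $|z^a|\lesssim\sqrt A$. Also $\sqrt d\lesssim\|z^g\|\lesssim\sqrt d$. The lower bound holds because, given the past, $z^g$ is a shifted Gaussian whose covariance has at least $d/2$ eigenvalues $\gtrsim1$.

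Eliminate $e$ from (5) and use $\|J\|\lesssim1$. This yields
$$J\psi=z^g+\tilde O(1),\qquad\|\psi\|\gtrsim\sqrt d. \tag{7}$$
Since $|z^a|/A\lesssim N\ll\|\psi\|$, the first equation in (5) gives
$$e=-\,v'^\top\psi/A+o(\|\psi\|). \tag{8}$$

Let $\eta=e+\sqrt{n_k}\Delta$ be the scaled estimate of the first coefficient. For large $c_1$, (7) and (8) imply
$$w|\eta|\le C\sqrt\Lambda\,\|\psi\|. \tag{9}$$

### D.4 Step 2: The Design of One Episode

Consider episode $j=k+1$ with $k$ late. Put
$$u_j=\psi/\|\psi\|,\qquad h_i=u_j^\top g_i,\qquad b=\sqrt{\operatorname{tr}J^{-1}},\qquad\tau=\alpha_kb/\|\psi\|\ge0 .$$
Block inversion gives $\|x\|^2_{W_k^{-1}}=a^2/A+\|\sigma g-av/A\|^2_{J^{-1}}$. Outside a negligible set of pools, Gaussian concentration gives $\|g_i\|_{J^{-1}}=b+\tilde O(\|J^{-1}\|^{1/2})$ for all $i$. By (6), the scaled index of an item that is not good is then
$$Y_i+\tilde O(1+\|J^{-1}\|^{1/2}),\qquad Y_i=\eta a_i+\sigma_i\|\psi\|(h_i+\tau).$$

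Define the *ideal rule* to offer the item with the largest $Y_i$ among those that are not good, and nothing if there is none. Apply Lemma 2 given the types and the $a_i$. The actual and ideal rules disagree with probability $\lesssim\epsilon_j$, where
$$\epsilon_j=p_j+\frac{1+\|J_{j-1}^{-1}\|^{1/2}}{\sqrt d}. \tag{10}$$
Since $J^{-1}$ is a block of $W_k^{-1}$, Lemma 1 shows that the second term is always $\ll1$.

The ideal rule sees $g_i$ only through $h_i$. By rotational symmetry, its moments have exactly the form
$$\mathbb E[\sigma^2gg^\top]=\Lambda^3(s_jI+\gamma_ju_ju_j^\top),\qquad\mathbb E[a\sigma g]=w\beta_ju_j .$$
We now compute these coefficients.

Decoys, and pools with several loud items, contribute $O(\Lambda^2)$ to the first expectation. Exactly one loud item is present with probability $(1+o(1))/\Lambda$. By (9), outside a negligible set of pools, it wins exactly when its $h$ exceeds a threshold $-\tau(1-\Lambda^{-2})+O(\Lambda^{-3/2})$. Hence
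$$s_j=\Phi(\tau)+o(1),\qquad\gamma_j=-\tau\Phi'(\tau)+o(1).$$
In particular, $s_j\ge\frac12-o(1)$ and $|\gamma_j|\le\Phi'(1)+o(1)\le0.242+o(1)$.

Pools containing a loud item contribute $O(w/\sqrt\Lambda)$ to the second expectation. Among decoys, $\eta a_i$ varies by at most $C\Lambda^{-3/2}\|\psi\|$. So the winning decoy has $h$ within $C\Lambda^{-3/2}$ of the largest. Therefore $\beta_j=\bar h+o(1)$, where $\bar h$ is the expected maximum of $h_i$ over the decoys, taken as $0$ if there are none. This number does not depend on $j$, and $1\le\bar h\le C\sqrt\Lambda$.

Passing from the ideal rule to the actual one, the contributions of episode $j$ to $U$ and $v'$, before discounting, are
$$\Lambda^3(s_jI+\gamma_ju_ju_j^\top)+\tilde O(\epsilon_j)\qquad\text{and}\qquad w\beta_ju_j+\tilde O(w\epsilon_j). \tag{11}$$

### D.5 Step 3: Pooling Creates a Bias

**Lemma 5.** *If $n_k\ge\sqrt T$ and $P_k\le\Lambda w$, then $v'^\top\psi\gtrsim w\lambda\sqrt d$ and $\|\psi\|\lesssim\sqrt d$.*

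*Proof.* Episodes whose predecessor is not late have negligible total weight in $W_k$ and $W_{k-1}$. We omit them from all sums over $j$.

We have $P_{k-1}\le P_k/\omega\ll1$. By (6), (10) and (11), both $J_{k-1}$ and $J_k$ dominate $\Lambda^3I/5$. Then (7) gives $\|\psi\|\lesssim\sqrt d$, and (10) improves to $\epsilon_k\lesssim w\ll\lambda$. The older terms carry a factor $\omega$, so
$$\sum_{j\le k}\omega^{k-j}\epsilon_j\ll\lambda. \tag{12}$$

Put $\bar\omega=\sum_j\omega^{k-j}\in[1,2]$ and $\nu_j=\omega^{k-j}/\bar\omega$, and define
$$\mu=\sum_j\nu_j\,u_j^\top\psi,\qquad\mu_+=\sum_j\nu_j\,|u_j^\top\psi| .$$
Let $\mathrm{err}$ denote any quantity of norm $\ll\lambda\sqrt d$. By (11) and (12),
$$v'^\top\psi=w\,\bar\omega\,\bar h\,\big(\mu+o(\mu_+)+\mathrm{err}\big). \tag{13}$$

The hypothesis on $P_k$ gives $\|v\|\lesssim w$. Together with (6) and (13), this implies
$$\frac{\|v\|\,|v^\top\psi|}A\le\frac{\|v\|\,|v'^\top\psi|}A+\|v\|\,\|\psi\|\le C\Lambda\mu_++\mathrm{err}.$$
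Put $\bar s=\sum_j\nu_js_j\ge\frac12-o(1)$ and $y=z^g/(\Lambda^3\bar\omega\bar s)$. Substitute (11) into (7), and use the last display and the bound on $\gamma_j$. We obtain
$$\|\psi-y\|\le0.49\,\mu_++\mathrm{err}. \tag{14}$$

Next we show that $y$ points toward the earlier directions. The vector $u_j$ is known before $\zeta_j,\dots,\zeta_k$ are drawn, so its inner products with their last $d-1$ coordinates are $\tilde O(1)$. Using (7) at episode $j-1$,
$$u_j^\top z_k^g=(\lambda/\sqrt2)^{k-j+1}\,\|\psi_{j-1}\|\;u_j^\top J_{j-1}u_j+\tilde O(1).$$
The main term is nonnegative for every $j$, and it is $\gtrsim\lambda\sqrt d$ for $j=k$. Since $\nu_k\ge1/2$,
$$q:=\sum_j\nu_j\,u_j^\top y\gtrsim\lambda\sqrt d,\qquad\sum_j\nu_j\,|u_j^\top y|=(1+o(1))q .$$
In particular, $\mathrm{err}=o(q)$.

Now (14) gives $\mu_+\le(1+o(1))q+0.49\mu_+$, so $\mu_+\le1.97q$. It also gives
$$\mu\ge(1-o(1))q-0.49\mu_+\ge0.03q .$$
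By (13), $v'^\top\psi\ge0.02\,wq\gtrsim w\lambda\sqrt d$. ∎

### D.6 Step 4: The Bias Persists

For every $k$ with $n_k\ge\sqrt T$, we claim that
$$e\le o(\|\psi\|). \tag{15}$$
If $P_k\le\Lambda w$, this follows from (8) and Lemma 5. If $P_k>\Lambda w$, it follows from (8) and $\|v'\|/A\le C/\sqrt\Lambda$.

Next, $p_{k+1}$ is negligible whenever $\eta\le\|\psi\|/4$. Outside a negligible set of pools, some decoy has $h_i\ge1$. Compare its scaled index with that of any good item:

- The first coordinate favors the good item by at most $\|\psi\|/2$.
- The other coordinates favor the decoy by at least $(1-o(1))\|\psi\|$.
- Every item has bonus $\alpha_k\sigma b+\tilde O(N)$, so the bonus favors the good item by at most $\tilde O(N)=o(\|\psi\|)$.

The decoy therefore beats every good item.

If $\sqrt T\le n_k\le T^{3/4}$, then $\sqrt{n_k}\Delta$ is negligible. So (15) makes $p_{k+1}$ negligible.

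For $n_k>T^{3/4}$ we use induction. Episodes of length at most $2\sqrt T$ have total weight $O(T^{-1/4})$, and all subsequent episodes so far have negligible $p_j$. Hence $P_k$ is negligible and $A\le9w^2$. Lemma 5, (8) and $\lambda N\ge\Pi^{c_0}$ give
$$-e\gtrsim\lambda N\sqrt d. \tag{16}$$
Since $\sqrt{n_k}\Delta\le\Pi^{-c_1}\lambda N\sqrt d$, a large enough $c_1$ ensures $\eta<0$. Then $p_{k+1}$ is negligible, which completes the induction.

Consequently, in each round after $T/2$, with probability $1-o(1)$ the algorithm offers an item with $a\le2w$ while one with $a\ge1$ is available. Such a round costs at least $\Delta/10$, so
$$\mathcal R_T\ge cT\Delta\gtrsim\lambda N\sqrt{dT}.$$
Finally, Lemmas 1 and 3 give $\sqrt{n_k}\|e_1\|_{V_k^{-1}}\lesssim N$. Combined with (16), this proves the claim about the estimation error. ∎
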